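\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wT}{\widetilde T}
\newcommand{\wL}{\widetilde L}

\title{An elementary analysis of Monte Carlo for high excursions
of Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler, Blanchet and Liu proved that the probability that a H\"older
continuous Gaussian field exceeds a level $b$ can be estimated, to any
relative accuracy, in time polynomial in $b$. We give a short proof of
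their theorem, for the same algorithm and under the same hypotheses. The
only Gaussian facts used are linear regression and one-dimensional tail
bounds. The proof also lowers the number of sampling points to an order in
$b$ that is optimal for this algorithm, up to a logarithmic factor. The
same two estimates give their theorem on smooth homogeneous fields.
\end{abstract}

\section{Introduction}

Let $f$ be a continuous Gaussian random field on a compact set
$T\subset\R^d$. This paper concerns the cost of computing
\[
w(b)=P\Bigl(\max_{t\in T}f(t)>b\Bigr)
\]
with small relative error when $b$ is large. Crude simulation needs about
$1/w(b)$ replications, a number exponential in $b^2$. The main theorem of
Adler, Blanchet and Liu \cite[Theorems 3.1 and 6.6]{ABL} says that a
polynomial cost is enough whenever the mean and covariance are H\"older
continuous. Their algorithm replaces $T$ by $M$ uniform random points and
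applies importance sampling to the resulting Gaussian vector.

The difficulty is to show that the discretization bias is small
\emph{relative to} $w(b)$. In \cite{ABL} this is done by changing the
measure on path space and bounding the probability that the excursion set
of the conditioned field has small volume. That argument draws on Dudley's
entropy bound, the Borell--TIS inequality and Tsirelson's theorem on the
density of the maximum. A second argument, based on Palm distributions,
Slepian models and exact tail asymptotics, treats smooth homogeneous
fields.

We need none of these tools. Our proof has two steps. First, moving the
level by $\eps/b$ changes $w(b)$ by a factor $1+O(\eps)$. Second, if the
field exceeds the raised level while the sample stays below $b$, then it
drops sharply between two nearby points, and a union bound over such pairs
shows that this is unlikely. Each step comes from regressing the field on
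its value at one point. For H\"older exponent $\beta$ we find that
\[
M=O\bigl((b/\eps)^{2d/\beta}[\log(b/\eps)]^{1+d/\beta}\bigr)
\]
points give relative bias $\eps$. The corresponding power of $b$ in
\cite{ABL} exceeds $(4d/\beta)(2+2d/\beta)$.

Two later papers are closely related. Li and Liu \cite{LL} reach a cost
bounded in $b$ with a different, adaptive algorithm. They assume more,
including a local expansion of the correlation and a variance that is
constant or has a unique maximum. Li and Xu \cite{LX} bound the bias of a
lattice under H\"older conditions, with a number of points whose exponent
in $b$ is again quadratic in $d/\beta$.

The ideas that we combine are classical. The monotonicity behind the first
step goes back to Ylvisaker \cite{Y65,Y68}. Together with the
standardization that we use, it underlies the anti-concentration bounds of
Chernozhukov, Chetverikov and Kato \cite{CCK}. Here it is applied to a
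ratio of tails, so that no density is needed. The second step is chaining
with slowly rising levels, a standard device of extreme value theory; see
Pickands \cite{P} and, for its use with bivariate tail bounds, Albin
\cite{Al}. The estimator for a finite union of events goes back to Karp and
Luby \cite{KL}, and the bound we use for its variance is in Owen, Maximov
and Chertkov \cite{OMC}. Our contribution is to show that these ideas
suffice for the theorems of \cite{ABL}. We prove each in the form required.

Section~\ref{sec:cost} fixes the notion of efficiency,
Section~\ref{sec:main} states the results, and Section~\ref{sec:finite}
describes the estimator for finite fields. The main theorem is proved in
Section~\ref{sec:holder}. Section~\ref{sec:smooth}, which is not needed
for it, treats smooth fields.

\section{Notions of computational complexity}\label{sec:cost}

We use the cost model of \cite{ABL}. Unit cost is charged for an arithmetic
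operation, a comparison, a uniform or standard normal draw, and an
evaluation of the mean of $f$, its covariance or the standard normal tail
$\Psi$.

\begin{definition}
A procedure is a \emph{fully polynomial randomized approximation scheme}
(FPRAS) for $w(b)$ if, for all large $b$, it achieves relative error at
most $\eps$ with probability at least $1-\delta$, at a cost bounded by a
polynomial in $\eps^{-1}$, $\delta^{-1}$ and $|\log w(b)|$. An estimator is
\emph{strongly efficient} if its coefficient of variation is bounded in
$b$.
\end{definition}

The letters $c$ and $C$ denote positive constants that may change from
line to line. They depend only on $T$, the law of $f$ and the constants in
our hypotheses. With $\phi$ the standard normal density, we shall use the
familiar bounds
\begin{equation}\label{eq:mills}
\phi(z)/\Psi(z)\le 1+|z|\quad(z\in\R),\qquad
\Psi(z')\le\Psi(z)\,e^{-(z'^2-z^2)/2}\quad(0\le z\le z').
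\end{equation}

\section{Main results}\label{sec:main}

Let $\mu(t)$, $\sigma^2(t)>0$ and $r(s,t)$ be the mean, variance and
correlation functions of $f$. Write $|\cdot|$ for the $\ell^1$ norm,
$B(t,\eta)$ for its closed balls and $m$ for Lebesgue measure. The
hypotheses of \cite{ABL} are that, for some $\beta,\kappa_H,\kappa_0>0$:
\begin{itemize}
\item[(A1)] $f$ has almost surely continuous paths;
\item[(A2)] $|\sigma(s)-\sigma(t)|+|\mu(s)-\mu(t)|\le\kappa_H|s-t|^\beta$
when $|s-t|$ is small;
\item[(A3)] $|r(s,t)-r(s',t')|\le\kappa_H(|s-s'|^\beta+|t-t'|^\beta)$ when
$|s-s'|$ and $|t-t'|$ are small;
\item[(A4)] $m(B(t,\eta)\cap T)\ge\kappa_0\eta^d$ for all small $\eta$ and
all $t\in T$.
\end{itemize}
After decreasing $\kappa_0$, we may use (A4) for all $\eta\le1$.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A4)}, Algorithm~\ref{alg:holder} is a FPRAS for
$w(b)$.
\end{theorem}

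The rates are given in Theorem~\ref{thm:rates}. We also recover the two
companion results of \cite{ABL}. The first is immediate from the form of
the estimator.

\begin{theorem}\label{thm:finite}
If $T$ is finite, the estimator of Section~\ref{sec:finite} gives a FPRAS
whose cost is bounded in $b$.
\end{theorem}

The second concerns fields that satisfy the following conditions:
\begin{itemize}
\item[(B1)] $f$ is homogeneous and almost surely twice continuously
differentiable, with mean zero and variance one, and the covariance matrix
$\Lambda$ of $\nabla f$ is nonsingular;
\item[(B2)] $T$ has nonempty interior and satisfies (A4).
\end{itemize}
The normalization and the invertibility of $\Lambda$ are not listed in
condition (B1) of \cite{ABL}, but both are used in Section 7 there. Some
nondegeneracy is necessary for the optimality claim below, as a field
constant in $t$ shows. The convexity and boundary conditions imposed on $T$
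in \cite{ABL} will not be needed.

\begin{theorem}\label{thm:smooth}
Under \textup{(B1)} and \textup{(B2)}, Algorithm~\ref{alg:smooth} is a
FPRAS for $w(b)$, its estimator is strongly efficient, and the order $b^d$
of its grid size is optimal among deterministic grids.
\end{theorem}

\section{Importance sampling: Finite fields}\label{sec:finite}

Let $X=(X_1,\dots,X_M)$ be a Gaussian vector with positive variances. Fix a
level $\gamma$ and put $N=\#\{i:X_i>\gamma\}$. Define a law $Q$ by choosing
$i$ with probability $P(X_i>\gamma)/E[N]$ and then drawing $X$
conditionally on $X_i>\gamma$. As in \cite{ABL}, a draw from $Q$ is charged
$O(M^3)$, the cost of a Cholesky factorization.

Summing over $i$ gives $dQ/dP=N/E[N]$. Hence, for any event
$H\subset\{N\ge1\}$ determined by $X$, the estimator
\begin{equation}\label{eq:L}
L=\frac{E[N]}{N}\,\mathbf 1_H
=\frac{\sum_iP(X_i>\gamma)}{\sum_i\mathbf 1(X_i>\gamma)}\,\mathbf 1_H
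\end{equation}
satisfies
\begin{equation}\label{eq:moments}
E^QL=P(H),\qquad E^QL^2=E[N]\,E[N^{-1};H].
\end{equation}
When $H=\{\max_iX_i>\gamma\}$ we have $E[N]\le MP(H)$, and so
\begin{equation}\label{eq:var}
E^QL^2\le M\,P\Bigl(\max_iX_i>\gamma\Bigr)^2 .
\end{equation}
Take $\gamma=b$ and average $\lceil M\eps^{-2}\delta^{-1}\rceil$
independent copies of $L$. Chebyshev's inequality then proves
Theorem~\ref{thm:finite}.

\section{A FPRAS under H\"older continuity}\label{sec:holder}

\subsection{The algorithm}

The following is Algorithm 6.1 of \cite{ABL}.

\begin{algorithm}\label{alg:holder}
Given $a\ge0$ and integers $M,n\ge1$, put $\gamma=b-a/b$.

\textsc{Step} (1). Draw $U_1,\dots,U_M$ independently and uniformly from
$T$.

\textsc{Step} (2). With these points held fixed, generate the estimator
\eqref{eq:L} under $Q$, for $X_i=f(U_i)$ and $H=\{\max_iX_i>\gamma\}$.

\textsc{Step} (3). Return the average $\widehat L_n$ of $n$ independent
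runs of Steps (1) and (2).
\end{algorithm}

By \eqref{eq:moments} the output has mean $w_M(\gamma)$, where
\[
w_M(x)=P\Bigl(\max_{i\le M}f(U_i)>x\Bigr)
\]
and the $U_i$ are independent of $f$.

\subsection{Running time: Bias and variance control}

For $b\ge1$, measure the height of the field above $b$ in standard
deviations:
\[
Y(t)=\frac{f(t)-b}{\sigma(t)},\qquad
F(x)=P\Bigl(\max_TY>x\Bigr),\qquad
p=\max_{t\in T}P(f(t)>b).
\]
Then $p\le w(b)=F(0)$. The field $Y$ has variance one, correlation $r$ and
mean $-u(t)$, where $u(t)=(b-\mu(t))/\sigma(t)$. By compactness
$\sigma_0=\min_T\sigma>0$. Thus (A2) and (A3) give a constant $K\ge1$,
independent of $b$, such that
\begin{equation}\label{eq:K}
|u(t)|\le Kb,\qquad |u(s)-u(t)|\le Kb|s-t|^\beta,\qquad
1-r(s,t)\le K|s-t|^\beta .
\end{equation}
Since $u/b$ and $r$ are bounded, we may take \eqref{eq:K} to hold for all
$s,t\in T$.

The next two propositions use only \eqref{eq:K} and the continuity of the
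paths. The first bounds the effect of moving the level.

\begin{proposition}\label{prop:level}
If $-1\le x\le y\le1$, then $F(x)\le e^{3Kb(y-x)}F(y)$.
\end{proposition}

The second bounds the probability that a finite set misses an excursion of
height $h$.

\begin{proposition}\label{prop:miss}
Let $0<h\le1/b$, $\lambda\ge1$ and $\eta=(h^2/\lambda)^{1/\beta}$. Let
$T'\subset T$ be compact. Let $S\subset T$ be a finite set, possibly random
but independent of $f$, such that $P(S\cap B(t,\eta)=\varnothing)\le q$ for
every $t\in T'$. Then
\[
P\Bigl(\max_{T'}Y>h,\ \max_SY\le0\Bigr)
\le Cp\,\eta^{-d}\bigl(q+e^{-c\lambda}\bigr).
\]
\end{proposition}

Before proving them, we deduce Theorem~\ref{thm:main} in quantitative form.

\begin{theorem}\label{thm:rates}
Assume \textup{(A1)--(A4)}. There are $c_0,C_0>0$ with the following
property. Let $b\ge1$, $0<\eps\le1/2$ and $0<\delta<1$, and suppose that
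\begin{equation}\label{eq:choice}
0\le a\le c_0\eps,\qquad
M\ge C_0(b/\eps)^{2d/\beta}[\log(b/\eps)]^{1+d/\beta}.
\end{equation}
Then
\begin{equation}\label{eq:bias}
|w_M(\gamma)-w(b)|\le\eps w(b).
\end{equation}
With $n=\lceil2M\eps^{-2}\delta^{-1}\rceil$, Algorithm~\ref{alg:holder} has
relative error at most $2\eps$ with probability at least $1-\delta$, and it
runs in time $O(M^4\eps^{-2}\delta^{-1})$. In particular, it is a FPRAS.
\end{theorem}

\begin{proof}
Put $h=\eps/(6Kb)$ and $c_0=\sigma_0/(6K)$. Then $f(t)>\gamma$ implies
$Y(t)>-h$, and Proposition~\ref{prop:level} gives
\begin{equation}\label{eq:upper}
w_M(\gamma)\le w(\gamma)\le F(-h)\le e^{\eps/2}w(b)\le(1+\eps)w(b).
\end{equation}
It also gives $F(h)\ge e^{-\eps/2}w(b)\ge(1-\eps/2)w(b)$.

Now apply Proposition~\ref{prop:miss} with $T'=T$, $S=\{U_1,\dots,U_M\}$
and $\lambda=A\log(b/\eps)$, where $A\ge2$ is a constant to be chosen. Here
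$\eta^{-d}=(6Kb/\eps)^{2d/\beta}\lambda^{d/\beta}$. With
$C_0=(6K)^{2d/\beta}A^{1+d/\beta}$, the condition on $M$ reads
$M\eta^d\ge\lambda$. By (A4), $S$ misses a given ball $B(t,\eta)$ with
probability at most $\exp(-\kappa_0M\eta^d/m(T))\le e^{-c\lambda}$.
Therefore
\[
F(h)-w_M(b)\le Cp\,(b/\eps)^{2d/\beta}\lambda^{d/\beta}e^{-c\lambda}
\le Cw(b)\,(b/\eps)^{2d/\beta-cA/2},
\]
where $c$ and $C$ do not depend on $A$. Since $b/\eps\ge1/\eps\ge2$, we can
fix $A$ so large that the right side is at most $\eps w(b)/2$. Then
$w_M(\gamma)\ge w_M(b)\ge(1-\eps)w(b)$, which proves \eqref{eq:bias}.

By \eqref{eq:var}, applied given the $U_i$, and by \eqref{eq:upper}, one
run has second moment at most $Mw(\gamma)^2\le2Mw(b)^2$. Chebyshev's
inequality shows that $|\widehat L_n-w_M(\gamma)|\le\eps w(b)$ with
probability at least $1-\delta$. The cost is $O(nM^3)$.

For the least admissible $M$ this cost is polynomial in $b$, $\eps^{-1}$
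and $\delta^{-1}$. Finally, \eqref{eq:bias} with this $M$, $a=0$ and
$\eps=1/2$ gives $w(b)\le2Mp\le Cb^Ce^{-cb^2}$. Hence
$b^2\le C|\log w(b)|$ for large $b$, and the algorithm is a FPRAS.
\end{proof}

\begin{remark}
Theorem 6.6 of \cite{ABL} fixes $v>0$ and, for large constants $C_1,C_2$,
takes
\[
a=\frac{\eps}{C_1b^{2d/\beta+dv+1}},\qquad
M=\bigl\lceil C_2\eps^{-1}(b/a)^{(4+4v)d/\beta}\bigr\rceil .
\]
It asserts \eqref{eq:bias} and a running time
$O(M^5\eps^{-2}\delta^{-1})$. These parameters satisfy \eqref{eq:choice},
so that statement is contained in Theorem~\ref{thm:rates}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:level}}

Take $t_1,\dots,t_k\in T$, and write $Y_j=Y(t_j)$ and $r_{ij}=r(t_i,t_j)$.
Let $H_i$ be the event that $i$ is the first index at which $\max_jY_j$ is
attained. For fixed $i$, the residuals $R_j=Y_j-r_{ij}Y_i$ are jointly
independent of $Y_i$, and
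\[
H_i=\bigl\{(1-r_{ij})Y_i>R_j\text{ for }j<i,\quad
(1-r_{ij})Y_i\ge R_j\text{ for }j>i\bigr\}.
\]
Since $r_{ij}\le1$, the function $z\mapsto P(H_i\mid Y_i=z)$ is
nondecreasing. It follows that
\[
P(H_i\mid Y_i>x)\le P(H_i\mid Y_i>y).
\]
By \eqref{eq:mills} and \eqref{eq:K}, $-(\log\Psi)'\le Kb+2\le3Kb$ between
$u(t_i)+x$ and $u(t_i)+y$, so
\[
P(Y_i>x)\le e^{3Kb(y-x)}P(Y_i>y).
\]
Multiply the last two displays and sum over $i$ to obtain
\[
P\Bigl(\max_{j\le k}Y_j>x\Bigr)\le
e^{3Kb(y-x)}P\Bigl(\max_{j\le k}Y_j>y\Bigr).
\]
Let $t_1,t_2,\dots$ be dense in $T$ and let $k\to\infty$. By continuity of
the paths, the two probabilities increase to $F(x)$ and $F(y)$. \qed

\subsection{Proof of Proposition~\ref{prop:miss}}

We begin with a bound for two points.

\begin{lemma}\label{lem:two}
If $s\ne t$ and $0\le x<y\le1/b$, then
\[
P\bigl(Y(t)>y,\ Y(s)\le x\bigr)\le
p\exp\Bigl(1-\frac{(y-x)^2}{16K^2|s-t|^\beta}\Bigr).
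\]
\end{lemma}

\begin{proof}
Write $\Delta=y-x$, $D=|s-t|^\beta$ and $r=r(s,t)$. Since
$P(Y(t)>y)\le p$, we may assume that $16K^2D<\Delta^2$. Then
$r\ge1-KD>0$ and, because $b\Delta\le1$, also $3K^2bD\le\Delta/2$.

The residual $R=Y(s)-rY(t)$ is independent of $Y(t)$. It has mean
$ru(t)-u(s)$ and variance $1-r^2\le2KD$. On the event in question
$R\le x-ry$, and so, by \eqref{eq:K},
\[
R-E R\le-\Delta+u(s)-u(t)+(1-r)(u(t)+y)
\le-\Delta+3K^2bD\le-\Delta/2 .
\]
By independence, the event has probability at most
$p\exp(-\Delta^2/(16KD))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:miss}]
Note that $\eta\le1$. For $k\ge0$ let $G_k$ be a maximal
$2^{-k}\eta$-separated subset of $T'$. Every point of $T'$ is within
$2^{-k}\eta$ of $G_k$, and $\#G_k\le C2^{kd}\eta^{-d}$ because $T$ is
bounded. Put $G_{-1}=S$, and define levels
\[
h_k=\frac{k+1}{k+2}\,h,\qquad k\ge-1,
\]
which rise from $h_{-1}=0$ toward $h$.

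Suppose that $\max_{T'}Y>h$ and $\max_SY\le0$. The inequality
$\max_{G_k}Y>h_k$ then fails for $k=-1$ and, by continuity, holds for large
$k$. Considering the first $k$ for which it holds, we get
\begin{equation}\label{eq:chain}
P\Bigl(\max_{T'}Y>h,\ \max_SY\le0\Bigr)\le
\sum_{k\ge0}\sum_{t\in G_k}
P\Bigl(Y(t)>h_k,\ \max_{G_{k-1}}Y\le h_{k-1}\Bigr).
\end{equation}
For $k\ge1$, each $t\in G_k$ is within $2^{1-k}\eta$ of some
$s\in G_{k-1}$. The corresponding term vanishes if $s=t$. Otherwise
Lemma~\ref{lem:two} bounds it by $pe^{1-\lambda\alpha_k}$, where
\[
\alpha_k=\frac{2^{(k-1)\beta}}{16K^2(k+1)^2(k+2)^2}.
\]
For $k=0$, condition on $S$. The same bound applies if $S$ meets
$B(t,\eta)$, and the bound $p$ applies if it does not. Thus
\eqref{eq:chain} is at most
\[
Cp\,\eta^{-d}\Bigl(q+\sum_{k\ge0}2^{kd}e^{-\lambda\alpha_k}\Bigr).
\]
The $\alpha_k$ are positive and grow exponentially, so
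$\alpha_*=\min_k\alpha_k>0$ and $\sum_k2^{kd}e^{-\alpha_k/2}<\infty$. Since
$\lambda\alpha_k\ge(\lambda\alpha_*+\alpha_k)/2$, the series in the last
display is at most $Ce^{-\lambda\alpha_*/2}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Fine tuning: Smooth homogeneous fields}\label{sec:smooth}

Assume now (B1) and (B2). Almost sure convergence of Gaussian variables
implies convergence in $L^2$, so $f$ is differentiable in mean square and
\begin{equation}\label{eq:taylor}
1-r(s,t)=\tfrac12(s-t)^\top\Lambda(s-t)+o(|s-t|^2).
\end{equation}
As $u\equiv b$, condition \eqref{eq:K} holds with $\beta=2$.
Propositions~\ref{prop:level} and~\ref{prop:miss} therefore apply, with
$Y=f-b$ and $p=\Psi(b)$.

Following \cite{ABL}, call a finite set $\wT\subset T$
\emph{$\theta$-regular} if its points are at least $\theta$ apart and every
point of $T$ is within $2\theta$ of it. For $\theta\le1$, such a set has
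$M\le C\theta^{-d}$ points. The next procedure is Algorithm 7.3 of
\cite{ABL}.

\begin{algorithm}\label{alg:smooth}
Given an $(\eps/b)$-regular set $\wT=\{t_1,\dots,t_M\}$, let $\wL$ be the
estimator \eqref{eq:L} for $X_i=f(t_i)$, $\gamma=b-1/b$ and
$H=\{\max_iX_i>b\}$. Return the average of $n$ independent copies of $\wL$
under $Q$.
\end{algorithm}

\begin{theorem}\label{thm:smoothrates}
Assume \textup{(B1)} and \textup{(B2)}. For $b\ge2$, $0<\eps\le1/4$ and
every $(\eps/b)$-regular set $\wT$,
\begin{gather}
0\le w(b)-E^Q\wL\le C\sqrt\eps\,w(b),\label{eq:sbias}\\
E^Q\wL^2\le Cw(b)^2.\label{eq:svar}
\end{gather}
Moreover, every finite set $S\subset T$ satisfies
\begin{equation}\label{eq:sopt}
P\Bigl(\max_Sf>b\Bigm|\max_Tf>b\Bigr)\le Cb^{-d}\,\#S .
\end{equation}
\end{theorem}

These bounds contain Proposition 7.2 and Theorems 7.4 and 7.5 of
\cite{ABL}, and they imply Theorem~\ref{thm:smooth}. Indeed,
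\eqref{eq:sbias} and \eqref{eq:svar} give strong efficiency, uniformly over
small $\eps$. Replacing $\eps$ by $c\eps^2$, we see that
$M=O(\eps^{-2d}b^d)$ points and $n=O(\eps^{-2}\delta^{-1})$ replications
give relative error $\eps$ with probability $1-\delta$. By \eqref{eq:sopt},
the relative bias of any grid with $o(b^d)$ points tends to one.

The one further ingredient is a lower bound on $w(b)$. It is the easy half
of the double sum method of Pickands \cite{P}, and we prove it in
Section~\ref{sec:remaining}.

\begin{lemma}\label{lem:lower}
Let $f$ be any continuous centered Gaussian field of variance one. If $T$
contains a cube on which $1-r(s,t)\ge c|s-t|^\beta$, then
$b^{2d/\beta}\Psi(b)\le Cw(b)$ for all $b\ge1$.
\end{lemma}

By \eqref{eq:taylor} and the invertibility of $\Lambda$, the lemma applies
with $\beta=2$. Together with \eqref{eq:mills}, it gives
\begin{equation}\label{eq:lower}
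b^d\Psi(b)\le b^d\Psi(b-1/b)\le e^2b^d\Psi(b)\le Cw(b).
\end{equation}

\subsection{Bias control: Proofs of \eqref{eq:sbias} and \eqref{eq:sopt}}

By \eqref{eq:moments}, $E^Q\wL=P(\max_{\wT}f>b)\le w(b)$. Apply
Proposition~\ref{prop:miss} with $T'=T$, $S=\wT$, $h=\sqrt\eps/b$ and
$\lambda=1/(4\eps)$. Then $\eta=2\eps/b$, so we may take $q=0$. Using also
Proposition~\ref{prop:level} and \eqref{eq:lower}, we find
\[
w(b)-E^Q\wL\le F(0)-F(h)+C\Psi(b)(b/\eps)^de^{-c/\eps}
\le\bigl(3K\sqrt\eps+C\eps^{-d}e^{-c/\eps}\bigr)w(b).
\]
This proves \eqref{eq:sbias}. Inequality \eqref{eq:sopt} follows from
\eqref{eq:lower} and the union bound $P(\max_Sf>b)\le\Psi(b)\,\#S$. \qed

\subsection{Variance control: Proof of \eqref{eq:svar}}

The second moment is a sum of the probabilities bounded in
Proposition~\ref{prop:miss}. To see this, let $V_1,V_2,\dots$ be
independent uniform points of $\wT$, independent of $f$, and put
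\[
\pi_k=P\Bigl(\max_{\wT}f>b,\ f(V_i)\le\gamma\text{ for all }i\le k\Bigr)
=E\bigl[(1-N/M)^k;H\bigr].
\]
Since $E[N]=M\Psi(\gamma)$, formula \eqref{eq:moments} and the geometric
series give
\begin{equation}\label{eq:geometric}
E^Q\wL^2=\Psi(\gamma)\,E[M/N;H]=\Psi(\gamma)\sum_{k\ge0}\pi_k .
\end{equation}

Write $\theta=\eps/b$. For $t\in\wT$ and $\eta\le1$, the ball $B(t,\eta)$
contains at least $c(\eta/\theta)^d$ points of $\wT$. If $\eta<4\theta$,
this is because it contains $t$. If $\eta\ge4\theta$, the balls of radius
$2\theta$ around these points cover $T\cap B(t,\eta/2)$, and we compare
volumes using (A4). As $M\le C\theta^{-d}$, it follows that
$P(V_1\in B(t,\eta))\ge c\eta^d$.

For $k\ge b^d$, define $\lambda\ge1$ by $k=b^d\lambda^{1+d/2}$. Apply
Proposition~\ref{prop:miss} at the level $\gamma\ge1$ in place of $b$, with
$T'=\wT$, $S=\{V_1,\dots,V_k\}$ and $h=1/b\le1/\gamma$. Then
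$\eta=1/(b\sqrt\lambda)$ and $k\eta^d=\lambda$, so we may take
$q=e^{-c\lambda}$. By \eqref{eq:lower},
\[
\pi_k\le C\Psi(\gamma)\,b^d\lambda^{d/2}e^{-c\lambda}
\le Cw(b)\lambda^{-(d+2)}=Cw(b)(b^d/k)^2 .
\]
For $k<b^d$ we use $\pi_k\le w(b)$. Hence $\sum_k\pi_k\le Cb^dw(b)$, and
\eqref{eq:svar} follows from \eqref{eq:geometric} and \eqref{eq:lower}.
\qed

\subsection{Proof of Lemma~\ref{lem:lower}}\label{sec:remaining}

If $r=r(s,t)>-1$, then \eqref{eq:mills} gives
\[
P(f(s)>b,\ f(t)>b)\le P(f(s)+f(t)>2b)
=\Psi\Bigl(b\sqrt{2/(1+r)}\Bigr)\le\Psi(b)e^{-b^2(1-r)/4}.
\]
If $r=-1$, the left side is zero. Let $G$ be the cubic lattice of spacing
$Ab^{-2/\beta}$ in the given cube, starting from a corner. By Bonferroni's
inequality,
\[
w(b)\ge\#G\,\Psi(b)
\Bigl(1-\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-cA^\beta|j|^\beta}\Bigr).
\]
Fix $A$ so large that the sum is at most $1/2$. Since
$\#G\ge cb^{2d/\beta}$, the lemma follows. \qed

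\begin{remark}
The lemma also shows that the power of $b$ in \eqref{eq:choice} cannot be
lowered. For $0<\beta\le1$, the centered field on $[0,1]^d$ with covariance
$\exp(-\sum_j|s_j-t_j|^\beta)$ satisfies (A1)--(A4) and the hypothesis of
the lemma. For $0\le a\le1$ we have
$w_M(b-a/b)\le e^2M\Psi(b)\le CMb^{-2d/\beta}w(b)$. A relative bias of at
most $1/2$ in Algorithm~\ref{alg:holder} therefore requires
$M\ge cb^{2d/\beta}$.
\end{remark}

\end{document}
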